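# On maintaining a maximum flow in a growing network with special structure, and some applications

Claude

*Autonomous unpublished manuscript*

**1.** This paper concerns simple networks and unit-capacity networks that are revealed gradually. Karzanov [1] proved that Dinitz's algorithm makes at most $2\sqrt n$ phases on a simple network and so runs in time $O(p\sqrt n)$. For unit-capacity networks he obtained $O(pn^{2/3})$. Here $n$ counts nodes and $p$ counts arcs. For a network given in advance, these bounds have been lowered to $p^{1+o(1)}$ [2], and recently to expected time $p\log^{O(1)}n$ [3].

We impose a stronger requirement. The network grows in $k$ steps, and the exact optimum must be restored after each step, before the next is known. A step adds nodes together with the arcs leaving them, raises a capacity at the source, or lowers a capacity at the sink.

A basic example is bipartite matching in which the nodes of one side arrive one by one. The best total time known to us for it is still $O(p\sqrt n)$, due to Bosek, Leniowski, Sankowski and Zych [4]. For general capacities on a fixed graph and $k=O(n)$, Gallo, Grigoriadis and Tarjan [5] give $O(np\log(n^2/p))$. Running [3] after every step costs about $kp$.

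We obtain total time $(n+p+k)^{1+o(1)}$ for two tasks.

- With polynomially bounded integer capacities, the maximum flow value and a minimum cut are maintained deterministically (Theorem 1).
- In simple and in unit-capacity networks, an integer maximum flow is maintained explicitly. This algorithm is randomized and always correct, and its time bound holds in expectation (Theorem 2). In a simple network it changes arc flows $O(n\log^2n)$ times in expectation. This matches the bound that Bernstein, Holm and Rotenberg [6] proved for shortest augmenting paths in bipartite graphs.

Thus both bounds of [1] become almost linear even online. For a network given in advance, our algorithm is not faster than [3].

As an application, we maintain the block-triangular form of the square part of a matrix whose rows arrive one at a time.

**2.** Let $s$ be the source, $t$ the sink, and $V$ the set of the other, *inner*, nodes. We exclude loops, arcs entering $s$, arcs leaving $t$, and arcs from $s$ to $t$. Write $a(v)$ for the total capacity from $s$ to $v$. Arcs not leaving $s$ are called *ordinary* and have positive integer capacities $c_e$.

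For $X\subseteq V$, let $c(X)$ be the total capacity of the ordinary arcs leaving $X$. Functions on nodes are extended to sets by summation. The maximum flow value is

$$m=\min_{X\subseteq V}\,\{a(V-X)+c(X)\}.\tag{1}$$

Denote the largest minimizer by $Z$. It contains all other minimizers. It consists of the inner nodes from which $t$ is unreachable in the residual network of any maximum flow.

As in [1], a network is *simple* if each inner node has at most one outgoing arc, of capacity 1, or at most one incoming arc, of capacity 1. We assume that simple networks have no parallel arcs.

A *growing network* starts with $V=\emptyset$ and undergoes operations of three kinds.

(A) Add some new nodes and the arcs leaving them. These arcs may enter new nodes, old inner nodes, or $t$.

(B) Increase some $a(v)$ by a positive integer.

(C) Decrease the capacity of an arc $vt$ by an integer, possibly to zero.

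Upper bounds $n,p,k$ on the numbers of nodes, arcs and operations are supplied in advance. So is a bound $U=(n+p+k)^{O(1)}$ on the sum of all capacities and capacity changes.

For example, in the problem on set representatives a new element becomes a node with an arc to $t$. A new set becomes a node with arcs to its elements, followed by an operation (B). Withdrawing an element is an operation (C). Also, any fixed network is produced by one operation (A) and at most $n$ operations (B).

We make two reductions.

First, instead of lowering the capacity of $vt$ by $\delta$, we raise $a(v)$ by $\delta$. In the two resulting networks every cut capacity differs by exactly $\delta$. Hence $Z$ is the same, and $m$ is shifted by a known amount.

Second, a new node with no path to $t$ never acquires one and always lies in $Z$. A search among the newly added arcs finds such nodes. We discard them, together with all present and future arcs entering them.

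So in part 3 only (A) and (B) occur, and every inner node has a path to $t$.

**3.** The algorithm keeps a fractional flow in which every node ships a small reserve to $t$ in addition to its real supply. New supply is admitted by converting a part of this reserve. We shall see that a reserve can be small only inside a nearly saturated cut, and that little supply can ever enter such cuts.

Put $d(v)=\kappa+\deg v$, where $\deg v$ counts the ordinary arcs incident with $v$. The integer $\kappa$ equals 1, except at the end of part 4. Let $N=O(n+p+k)$ be an upper bound on $d(V)$ and $k$, exceeding a sufficiently large constant. Put

$$W=\lceil10\ln 4N\rceil,\qquad \sigma=10^{-5}N^{-3},\qquad \tau=N^{-10}.$$

Add $d(v)$ *reserve arcs* from $t$ to each $v\in V$, and call one of them the *main* arc of $v$. A *state* consists of a circulation $h$ on the ordinary and reserve arcs, and numbers $b(v)\in[0,a(v)]$, the supplies admitted so far.

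On an ordinary arc put $x_e=h_e$. On a reserve arc put $z_j=h_j$, except that $z_j=h_j-b(v)$ on the main arc of $v$. The latter number is the *main reserve* of $v$. Let $z(v)$ be the sum of $z_j$ over the reserve arcs of $v$. Writing $\operatorname{div}$ for outflow minus inflow on ordinary arcs, we have

$$\operatorname{div}x(v)=b(v)+z(v).\tag{2}$$

The numbers $x_e$, $c_e-x_e$ and $z_j$ are called *margins*. They may temporarily be negative.

Put $[w]=\max\{w,\tau\}$. Let $\varphi(w)=-\ln w$ for $w\ge\tau$, and continue $\varphi$ to the left by its tangent, so that $\varphi'(w)=-1/[w]$. Define

$$\Phi=\sum_e\bigl(\varphi(x_e)+\varphi(c_e-x_e)\bigr)+W\sum_j\varphi(z_j).$$

The gradient $g$ of $\Phi$ with respect to $h$, and the arc lengths $\ell$, are

$$g_e=\frac1{[c_e-x_e]}-\frac1{[x_e]},\qquad \ell_e=\frac1{[c_e-x_e]}+\frac1{[x_e]},\qquad -g_j=\ell_j=\frac W{[z_j]}.$$

A state is *balanced* if there are *prices* $y$, with $y(t)=0$, such that $|g_e-y(u)+y(v)|\le \ell_e/2$ on every ordinary or reserve arc $e=uv$. For an ordinary arc this means

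$$y(u)-y(v)\le\frac3{2[c_e-x_e]}-\frac1{2[x_e]},\qquad y(v)-y(u)\le\frac3{2[x_e]}-\frac1{2[c_e-x_e]}.\tag{3}$$

For a reserve arc $j$ of $v$ it means

$$\frac W{2[z_j]}\le y(v)\le\frac{3W}{2[z_j]}.\tag{4}$$

Prices are used only in the analysis. To reach balanced states we use the minimum-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg.

**Theorem A** ([7], Section 3). *Consider a digraph with $O(N)$ nodes and arcs, stored gradients $\tilde g$ and stored lengths $\tilde\ell>0$, where $|\tilde g_e|,\tilde\ell_e,1/\tilde\ell_e\le N^{O(1)}$. Write $\|\Delta\|=\sum_e\tilde\ell_e|\Delta_e|$. For some $1\le\alpha\le N^{o(1)}$ and any given $q,\Gamma,\eta\in[N^{-o(1)},1)$, a deterministic data structure holds a circulation $h$ and performs each of the following in amortized time $N^{o(1)}$.*

*(i) Insert an arc with $h_e=0$, or reset $\tilde g_e$ and $\tilde\ell_e$.*

*(ii) Return $h_e$ for a given arc.*

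*(iii) Either certify that $\langle\tilde g,\Delta\rangle\ge-\alpha q\|\Delta\|$ for all circulations $\Delta$, or add to $h$ a circulation $\Delta$ with $\langle\tilde g,\Delta\rangle=-\Gamma$ and $\|\Delta\|\le\Gamma/q$. In the second case, output a list containing every arc whose flow has moved by more than $\eta/\tilde\ell_e$ since it was last inserted, listed or reset.*

Here (ii) is a query to the dynamic trees that store $h$. It is the query by which the solver evaluates the flows of the arcs it lists. We count arithmetic operations; see [7, Remark 1.5] on precision.

Take $q=1/(10\alpha)$, $\eta=q/10$ and $\Gamma=q^2/100$. *Balancing* means calling (iii) until it gives a certificate, and resetting each listed arc to its true gradient and length.

The algorithm is as follows.

- On (A), insert the new ordinary arcs and the required reserve arcs with zero flow, and balance.
- On (B) at $v$, repeat the following *transfer* while $b(v)<a(v)$ and the main reserve $z$ of $v$ is at least $\sigma$. Take the integer power $\theta$ of 2 with $2\theta\le z<4\theta$. Raise $b(v)$ by $\min\{\theta,a(v)-b(v)\}$, leaving $h$ unchanged. Reset the main arc and balance.

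**Lemma 1.** *Suppose that $O(N\log N)$ transfers are made. Then every balancing ends in a balanced state, and the total time is $N^{1+o(1)}$.*

*Proof.* Before each call of (iii), every number $[w]$ differs by a relative amount at most $\eta$ from its value at the last insertion or reset of its arc. Hence $|g_e-\tilde g_e|\le2\eta\tilde\ell_e$ and $\tilde\ell_e/2\le\ell_e\le2\tilde\ell_e$.

For $|\delta|\le[w]/2$ we have $\varphi(w+\delta)\le\varphi(w)+\varphi'(w)\delta+2\delta^2/[w]^2$. Since $\|\Delta\|\le q/100$, adding $\Delta$ changes $\Phi$ by at most

$$-\Gamma+2\eta\Gamma/q+8\Gamma^2/q^2<-\Gamma/2 .$$

A certificate says that no cycle is negative when an arc costs $\tilde g_e+\tilde\ell_e/10$ forwards and $-\tilde g_e+\tilde\ell_e/10$ backwards. The distances $y$ to $t$ then satisfy $|\tilde g_e-y(u)+y(v)|\le\tilde\ell_e/10$. So the state is balanced.

An insertion raises $\Phi$ by $O(W\log N)$, and a transfer by at most $W\ln2$. The total increase is therefore $O(N\log^2N)$.

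For a lower bound on $\Phi$, let $\nu$ be the sum of the negative parts of all margins. Every margin is at most $U+\nu$. For reserve arcs this holds because, by (2), $z(V)$ is at most the flow entering $t$. Consequently

$$\Phi\ge\nu/\tau-(W+2)N\ln(U+\nu)\ge\nu/(2\tau)-(W+2)N\ln U .$$

Thus $\Phi\ge-O(N\log^2N)$ and $\nu\le1$ throughout. The second bound keeps lengths and gradients in the range required by Theorem A. The first limits the number of calls of (iii) to $O(N\log^2N/\Gamma)=N^{1+o(1)}$. ∎

Define the *surplus* of $X\subseteq V$ by $r(X)=c(X)-b(X)$. For $\varepsilon>0$ put

$$\Psi_\varepsilon=\max_{X\subseteq V}\{\varepsilon d(X)-r(X)\},$$

and call the sets attaining this maximum *$\varepsilon$-extremal*.

**Lemma 2.** *Let the state be balanced and let $X$ be $\varepsilon$-extremal. Assume that $X=\emptyset$ or that $0\le x\le c$. Then every $v\in V-X$ has $y(v)<6W/\varepsilon$, and each of its reserve arcs has $[z_j]>\varepsilon/12$.*

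*Proof.* The set $X$ gives a minimum cut when the source capacities are $b+\varepsilon d$. Let $x^*$ be a maximum flow for these capacities. Then $\operatorname{div}x^*=b+\varepsilon d$ on $V-X$. Moreover, $x^*$ saturates the ordinary arcs leaving $X$ and vanishes on those entering $X$.

Put $\xi=\varepsilon y/6$, which is positive on $V$ by (4). Let $\pi=\exp(\xi)-1$ on $(V-X)\cup\{t\}$, and $\pi=0$ on $X$. By (2),

$$\sum_{v\in V-X}\pi(v)\bigl(\varepsilon d(v)-z(v)\bigr)=\sum_{e=uv}(x^*_e-x_e)\bigl(\pi(u)-\pi(v)\bigr),\tag{5}$$

where the second sum is over ordinary arcs.

An arc with an end in $X$ contributes at most zero on the right. Consider any other arc. If $y(u)\ge y(v)$, then

$$0\le\pi(u)-\pi(v)\le\frac\varepsilon6\bigl(\pi(u)+1\bigr)\bigl(y(u)-y(v)\bigr),\qquad x_e^*-x_e\le[c_e-x_e].$$

By (3) the arc contributes at most $\frac\varepsilon4(\pi(u)+1)$. If $y(u)<y(v)$, then $v\ne t$, and the inequality $x_e-x^*_e\le[x_e]$ similarly gives $\frac\varepsilon4(\pi(v)+1)$.

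So the right side of (5) is at most $\frac\varepsilon4\sum_{v\in V-X}d(v)(\pi(v)+1)$. By (4), $z(v)\le\varepsilon d(v)W/(4\xi(v))$. Substituting, we get

$$\sum_{v\in V-X}d(v)F(\xi(v))\le0,\qquad\text{where } F(\xi)=(e^\xi-1)(3-W/\xi)-1 .$$

For $\xi\ge W/3$ we have $F\ge-1$. For smaller $\xi$ we have $F\ge-We^{W/3}-1$, since $e^\xi-1\le\xi e^\xi$. Thus $F\ge-e^{2W/3}$ everywhere. As $d(V)\le N\le e^{W/10}$, the negative terms sum to more than $-e^W$.

A node with $\xi\ge W$ would contribute at least $2e^W-3>e^W$, which is impossible. Hence $y<6W/\varepsilon$ on $V-X$, and (4) gives the second assertion. ∎

**Lemma 3.** *At all times $r(X)\ge\sigma/2$ for every nonempty $X\subseteq V$. After each balancing, all margins exceed $\tau$.*

*Proof.* We use induction on time. Suppose that the first assertion holds at the end of a balancing. Then $\emptyset$ is $\varepsilon$-extremal for $\varepsilon=\sigma/(2N)$. Lemma 2 gives $[z_j]>\sigma/(24N)>\tau$ and $0\le y<12WN/\sigma$.

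If an ordinary arc had a margin at most $\tau$, its other margin would be at least $1/2$. By (3), the prices of its ends would differ by at least $1/(2\tau)-3$. This exceeds $12WN/\sigma$, so the second assertion holds.

It remains to check that transfers and operations (A) preserve the first assertion. A transfer at $v$ affects only sets $X$ containing $v$. It leaves all margins positive and the main reserve of $v$ at least $\sigma/2$. So (2) gives $r(X)\ge z(X)\ge\sigma/2$.

After (A), a set whose old part $X'$ is nonempty has $r(X)\ge r(X')$, because no arc goes from an old node to a new one. A nonempty set of new nodes has $b(X)=0$ and $c(X)\ge1$. ∎

**Lemma 4.** *Fix $\varepsilon>0$. Consider disjoint time intervals, each beginning in a balanced state in which a chosen node $v$ has main reserve at most $\varepsilon/12$. The node may depend on the interval. The increases of $b(v)$ over these intervals sum to at most $\varepsilon N$.*

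*Proof.* For a fixed set $X$, the number $d(X)$ never falls and $r(X)$ never rises. Hence $\Psi_\varepsilon$ never falls. Also $0\le\Psi_\varepsilon\le\varepsilon N$, since $r\ge0$.

By Lemmas 2 and 3, at the start of an interval its node $v$ lies in every $\varepsilon$-extremal set. So during the interval $\Psi_\varepsilon$ gains at least as much as $b(v)$. ∎

**Theorem 1.** *In a growing network with polynomially bounded integer capacities, the value $m$ and the set $Z$ can be maintained after every operation, deterministically, in total time $(n+p+k)^{1+o(1)}$.*

*Proof.* At most $k$ transfers end with $b(v)=a(v)$. Every other transfer raises $b(v)$ by its full $\theta$. Lemma 4 with $\varepsilon=48\theta$ allows at most $48N$ of these for each $\theta$. Since $\sigma/4<\theta\le U$, there are $O(N\log N)$ transfers. This count holds for every initial part of the run, so Lemma 1 gives termination and the time bound.

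Now consider the state between two operations. A node $v$ with $b(v)<a(v)$ had main reserve below $\sigma$ in some balanced state. By Lemma 2 it then belonged to a $12\sigma$-extremal set $X_v$. Thus $r(X_v)\le12\sigma N$, and this remains true afterwards.

Let $Y$ be the union of these sets. The function $r$ is submodular and nonnegative, hence subadditive. Therefore

$$r(Y)\le\rho:=12\sigma N^2<1/(1000N).$$

Since $b=a$ outside $Y$, every $X\supseteq Y$ satisfies

$$a(V-X)+c(X)=b(V)+r(X).\tag{6}$$

Taking $X=Y$ gives $m\le b(V)+\rho$. On the other hand, $m=a(V-Z)+c(Z)\ge b(V)+r(Z)$. It follows that $m=\lceil b(V)\rceil$ and $z(Z)\le r(Z)\le\rho$. By integrality $Y$ is a minimizer in (1), so $Y\subseteq Z$.

Let $v\notin Z$, and let $X$ be any set containing $v$. Then $X\cup Y$ is not a minimizer in (1), so (6) gives $r(X\cup Y)\ge1$. Hence $r(X)\ge1-\rho>1/2$, and $X$ is not $\varepsilon$-extremal for $\varepsilon=1/(2N)$. Applying Lemma 2, we conclude that

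$$z_j<\frac1{1000N}\ \text{ at nodes of }Z;\qquad z_j>\frac1{24N}\ \text{ and }\ b=a\ \text{ at all other nodes.}\tag{7}$$

The main reserve recorded at the last insertion or reset is within a factor 2 of the true one, after replacing it by $\tau$ if it is smaller. So $v\in Z$ exactly when the recorded value is below $1/(100N)$. After each operation we test only the nodes whose record has changed. ∎

*Remark.* Decreasing a barrier function along minimum-ratio cycles comes from [2], and its use on changing graphs from [8, 7, 9]. The algorithms of [7, 9] decide one fixed threshold, or approximate within $1+\varepsilon$ at the cost of a factor $1/\varepsilon$. They do not track the exact value in almost linear time.

The count in Lemma 4 is a cut version of the analysis of balanced loads in [6]. Lemma 2 is what connects it to the barrier.

Some restriction on the operations appears necessary. With arbitrary arc insertions, amortized time $O(n^{1-\delta})$ for any fixed $\delta>0$ would refute the online matrix–vector conjecture, already for bipartite matching [10].

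**4.** Let all capacities be 1. Thus (B) adds a unit arc from $s$, and (C) deletes an arc into $t$. We first exclude (C).

Alongside the state of part 3 we keep an integer maximum flow $f$. When an arc $sv$ arrives, $f$ remains maximum if $v\in Z$. Otherwise we need a residual path from $v$ to $t$. We find it before making the transfers for this operation.

Give weights to the residual arcs of $f$. An ordinary arc $e=uv$ with $f_e=0$ yields the residual arc $uv$ of weight $x_e$. If $f_e=1$, it yields $vu$ of weight $1-x_e$.

Consider the random walk that stops at $t$ and otherwise moves from $u$ along each outgoing residual arc with probability equal to its weight divided by $d(u)$. With the remaining probability it stays at $u$.

A step costs $N^{o(1)}$. Indeed, choose one of $d(u)$ slots, of which $\deg u$ represent the incident arcs. If the slot gives an outgoing residual arc, read its weight by (ii) and move with that probability.

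**Lemma 5.** *Consider the state between two operations and any integer maximum flow $f$. Let $v\notin Z$ have main reserve in $[2\theta,4\theta)$, and put $L=\lceil W/\theta\rceil$. The walk from $v$ reaches $t$ within $L$ steps with probability at least $1/4$.*

*Proof.* By (4), $y(v)\le L$. By (3), the weight of a residual arc times the price increase along it is at most $3/2$. Hence, if $u_i$ is the position after $i$ steps, the sequence

$$y(u_i)+\tfrac32(L-i),\qquad 0\le i\le L,$$

is a nonnegative supermartingale starting at a value at most $5L/2$. The walk therefore meets a price at least $5L$ with probability at most $1/2$.

Let $S=\{u\in V:y(u)<5L\}$. By (7), $L\le96WN$. By (4) and (7), prices on $Z$ exceed $500WN$. So $S\cap Z=\emptyset$.

Outside $Z$ we have $\operatorname{div}f=a=b$. Thus at $u\in S$ the total outgoing and incoming weights satisfy

$$\mathrm{out}(u)-\mathrm{in}(u)=\operatorname{div}(x-f)(u)=z(u)\ge d(u)\,W/(10L),$$

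where the last step uses (4).

Let $\mu_i(u)$ be the probability that $u_i=u$ and $u_0,\dots,u_i\in S$. If $\mu_i\le\lambda d$ on $V$, then for $u\in S$,

$$\mu_{i+1}(u)\le\lambda\bigl(d(u)-\mathrm{out}(u)+\mathrm{in}(u)\bigr)\le\lambda e^{-W/(10L)}d(u).$$

As $\mu_0\le d$, the walk stays in $S$ for all $L$ steps with probability at most $Ne^{-W/10}\le1/4$. In every remaining case it reaches $t$. ∎

**Theorem 2.** *Suppose that a growing network is unit-capacity at all times, or simple at all times. A randomized algorithm explicitly maintains an integer maximum flow after every operation, in expected total time $(n+p+k)^{1+o(1)}$. The flow is always correct, and the operations may depend on earlier outputs. For a simple network, the expected total number of changes of arc flows is $O(n\log^2n)$.*

*Proof.* When $sv$ arrives with $v\notin Z$, take $\theta$ in Lemma 5 to be a power of 2. Repeat walks of $L$ steps until one reaches $t$. Erase its loops and augment $f$. With fresh random bits this takes at most $4L$ steps in expectation, whatever the past.

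The operation raises $m$ by 1. Since $m-\rho\le b(V)\le m$ between operations, it raises $b(v)$ by more than $1/2$. By Lemma 4 with $\varepsilon=48\theta$, at most $96\theta N$ such operations have a given $\theta$.

By (7), $\theta>1/(96N)$, so $O(\log N)$ values of $\theta$ occur. For every sequence of operations we therefore have

$$\sum L\le k+\sum_\theta96\theta N\cdot W/\theta=O(N\log^2N).\tag{8}$$

Together with Theorem 1, this proves the time bound for unit capacities without (C).

To delete an arc $vt$, we retain it and add a dummy arc $sv$, as in part 2. We keep both arcs of every such pair saturated. Removing the pairs then leaves a maximum flow of the true network. There are three cases.

- If $f(vt)=0$, augment along $s,v,t$.
- If $f(vt)=1$ and $v\notin Z$, augment through the dummy arc as above.
- Otherwise, trace one unit of the true flow backwards from $v$ to $s$, erase it, and saturate the dummy arc. The flow in the enlarged network keeps its value and stays maximum.

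Augmenting paths never reduce the flow on arcs at $s$ or $t$, so earlier pairs remain saturated. Each erased arc is charged to the augmentation that last put flow on it.

Finally, let the network be simple. Every inner node passes at most one unit. So we may set all capacities to 1 and split each inner node $v$ into a unit arc $v'v''$, with incoming arcs attached to $v'$ and outgoing arcs to $v''$. This preserves the flows.

An operation (B) now matters only when it creates an arc, and (C) only when it removes one. Thus $O(n)$ operations matter, and the others are skipped. Take $\kappa=\max\{1,\lceil p/n\rceil\}$. We may then choose $N=O(n+p)$, so that $N/\kappa=O(n)$ and $\log N=O(\log n)$.

At most one weighted residual arc leaves a node $v'$. A step at $v'$ is therefore a move with probability at most $1/\kappa$. Moves alternate between nodes of the forms $v'$ and $v''$, and the expected number of walks is $O(n)$. By (8), the expected number of moves is

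$$O(n+N\log^2N/\kappa)=O(n\log^2n).$$

This bounds the total length of the augmenting paths, and hence also the erasures. ∎

*Remark.* Goel, Kapralov and Khanna [11] found augmenting paths by a random walk in regular bipartite graphs, where suitable weights are known from the start. Li [12] maintains balancing weights on a residual network with a related data structure, and spends time almost linear in $n$ on each augmenting path. Here the prices bound the lengths of all the walks together.

**5.** Let the rows of a matrix arrive one at a time, each as a list of its nonzero positions. Now $n$ bounds the numbers of rows and columns, and $p$ the number of nonzero entries.

We use the terminology of [1]. For a set $C$ of rows, $D(C)$ is the set of columns in which these rows have nonzero entries. A family of rows is *consistent* if $|D(C)|\ge|C|$ for all its subsets $C$. A subset attaining equality is a *quasi-block*.

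Accept an arriving row if it forms a consistent family with the rows accepted earlier. Let $C^*$ be the largest quasi-block of accepted rows. We call the submatrix $C^*\times D(C^*)$ the *square part*. If the rows are equations with generic coefficients, its columns are the unknowns already determined by the accepted equations.

**Theorem 3.** *In expected total time $(n+p)^{1+o(1)}$ one can decide the acceptance of each row on arrival, and maintain a block-triangular form of the square part with the maximum number of blocks. A block, once placed, is never changed or moved.*

*Proof.* Use the network for set representatives from part 2, with rows as sets and columns as elements, and apply Theorem 2. Insert a new row and any new columns by (A). By Hall's theorem, the row is to be accepted exactly when its node is outside $Z$. In that case add its source arc. A rejected row has no incoming arc and is ignored below. The flow matches every accepted row.

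A column in $Z$ is matched, and its mate lies in $Z$. For a row in $Z$, all its columns lie in $Z$. Indeed, the only residual arc leaving its mate returns to the row, and its other columns are reached from it by residual arcs. So the rows in $Z$ form a quasi-block whose columns are exactly the columns in $Z$.

Conversely, a quasi-block $C$ is matched onto $D(C)$, so no residual path leads from $C\cup D(C)$ to $t$. Hence $Z=C^*\cup D(C^*)$.

Form a digraph on the matched pairs in $Z$. Draw an arc from one pair to another if the row of the first has a nonzero entry in the column of the second. By [1, part 5], the strong components of this digraph are the blocks of a finest block-triangular form. They are to be ordered so that arcs go from later blocks to earlier ones.

The set $C^*$ only grows, and its old rows have no entries in columns newly joining $D(C^*)$. So no arc goes from an old pair to a new one, and the old components persist. After each arrival it suffices to find the strong components on the new pairs and append them in a suitable order. Each row is scanned in only one such computation, so the additional time is $O(n+p)$. ∎
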